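# Structure-free Is Optimal: The Complexity of Certified Robustness to Adversarial Word Substitutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified defenses against synonym substitution are either *structure-free*, meaning that they only query the model, or *white-box*, meaning that they may analyze its weights. We study the best possible cost of each kind. A defense must be sound for every model, and must certify a sentence whenever the model is constant on a prescribed set of word-by-word rewrites of it.

The cost is governed by one number $\lambda$, the value of a convex program on the vocabulary. Against $R$ substitutions, every structure-free defense needs $e^{\Omega(R\lambda)}$ queries. A new defense, *nested smoothing*, uses $e^{O(1+R\lambda)}$ queries whenever $\lambda$ is below an absolute constant. Our main theorem shows that access to the weights does not remove the exponential, assuming indistinguishability obfuscation and the non-uniform Exponential Time Hypothesis. This gives a dichotomy for all synonym tables of polynomial size when all $L$ words can be attacked: a polynomial-time white-box defense exists if and only if a structure-free one does, and if and only if $L\lambda=O(\log L)$. Ordinary randomized smoothing does not attain this optimum. On some tables it needs exponentially many queries, whatever its noise and its certificate, while nested smoothing needs a constant number.

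## 1 Introduction

A text classifier can often be made to change its answer by exchanging some words for synonyms (Alzantot et al., 2018). A certified defense supplies a guarantee that no such exchange succeeds. There are exponentially many attacks on each sentence, so the difficulty is to obtain this guarantee efficiently.

The first certified defenses propagated interval bounds through the network (Jia et al., 2019; Huang et al., 2019). Ye, Gong and Liu (2020) showed that the network need not be inspected. Their method, SAFER, adapts randomized smoothing (Cohen et al., 2019): it replaces each word by a uniform sample from a perturbation set and takes a majority vote. Later methods use non-uniform noise (Wang et al., 2021; Zhang et al., 2024). Ye et al. proved their certificate tight for their noise and two class probabilities, and left the best choice of perturbation open. Their work raises two broader questions. What is the best structure-free defense for a given synonym table? And how much is lost by ignoring the structure of the model?

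Existing lower bounds do not settle these questions. The dimension barriers of Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) concern smoothing certificates based on class probabilities, and Ettedgui et al. (2022) argue that more information about the model can circumvent them. Hardness results for verification (Katz et al., 2017; Weng et al., 2018) concern the given network, whereas a defense may replace it by a classifier that is easier to verify. Black-box certification of a fixed classifier was studied by Ashtiani et al. (2020), and black-box construction of $\ell_2$-robust classifiers by Głuch and Urbanke (2020).

In this paper, we answer both questions for defenses that apply to arbitrary models. We introduce nested smoothing, which perturbs the words in stages and votes after each stage, and prove a matching query lower bound for all adaptive randomized defenses. Under two complexity assumptions, we then extend the lower bound to defenses that read the entire model. The lower bounds hold for *each* synonym table, not just for a specially constructed one.

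Several of our tools have earlier sources. Hellinger distance is used to control product spaces in work on parallel repetition (Raz, 2008; Barak et al., 2008), and divergence-based certificates appear in Dvijotham et al. (2020). Recursive majority goes back to von Neumann (1956). Our query bound is in the spirit of the relational adversary method (Aaronson, 2006). Ishai et al. (2023) place a list decoder inside an obfuscated circuit, and Juels and Sudan (2006) hide a polynomial among decoys. Our reduction needs a two-sided version of these ideas: the same model must appear locally constant from two adjacent sentences, with opposite labels.

## 2 Adversarial Word Substitution

Let $V$ be a finite vocabulary. A model $f$ maps sentences $X=x_1,\dots,x_L$ to a label set containing $0$ and $1$. Each word $x$ has a synonym set $S_x\ni x$, and $x'\in S_x$ if and only if $x\in S_{x'}$. An attacker with budget $1\le R\le L$ chooses a sentence from
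$$S_X=\{X' : \|X'-X\|_0\le R,\ x_i'\in S_{x_i}\text{ for all } i\}.$$
We write $n=L+|V|$. Logarithms are natural unless a base is shown.

**Tolerance Sets.** A constant classifier is perfectly robust, so a useful defense must be tied to the model it protects. We fix arbitrary *tolerance sets* $T_x$ with $S_x\subseteq T_x\subseteq V$, and put $T_X=T_{x_1}\times\dots\times T_{x_L}$. These are the rewrites that the model is expected to handle. For example, $T_x$ could be the words within $r$ synonym steps of $x$. We call $(V,S,T)$ a *table*.

**Certified Defenses.** A *defense* is a pair of randomized procedures. $\mathsf{Predict}(f,X)$ returns a label, and $\mathsf{Certify}(f,X)$ returns a label or abstains. For all $f$, $X$ and $y$ we require:

- *Soundness.* If $\mathbb P[\mathsf{Certify}(f,X)=y]>0.1$, then $\mathbb P[\mathsf{Predict}(f,X')=y]\ge0.9$ for every $X'\in S_X$.
- *Completeness.* If $f$ equals $y$ on all of $T_X$, then $\mathbb P[\mathsf{Certify}(f,X)=y]\ge0.9$.

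A defense always exists: predict with $f$, and certify by enumerating $S_X$. SAFER with perturbation sets inside $T_x$ is also a defense, given enough samples, provided that its slack $q_X$ is below $1/2$ for every $X$.

Soundness implies that for every $f$ and every $X'\in S_X$,
$$\mathbb P[\mathsf{Certify}(f,X)=0]+\mathbb P[\mathsf{Certify}(f,X')=1]\le1.1. \tag{1}$$
Otherwise both terms exceed $0.1$, and $\mathsf{Predict}(f,X')$ returns each of two labels with probability at least $0.9$.

**Cost.** A *structure-free* defense accesses $f$ only through queries, which may be adaptive and may lie anywhere in $V^L$. We count queries in the worst case.

A *white-box defense for size $s$* receives a Boolean circuit for $f$ with at most $s$ gates, and must be sound and complete for every such circuit. Its cost is the size of a randomized circuit implementing $\mathsf{Certify}$. That circuit may depend arbitrarily on the table and on $L,R,s$. ReLU networks simulate Boolean circuits with polynomial overhead, so the white-box bound also applies to defenses for general networks. Our lower bounds place no limit on the cost of $\mathsf{Predict}$.

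## 3 Certifying Nested Smoothed Classifiers

The squared Hellinger distance between two distributions is
$$H^2(p,q)=1-\sum_z\sqrt{p(z)q(z)}=\tfrac12\|\sqrt p-\sqrt q\|_2^2.$$
We give each word $x$ a perturbation distribution $\pi_x$ supported on $T_x$, and define
$$\lambda=\min_{\pi}\ \max_{x\in V,\ x'\in S_x}H^2(\pi_x,\pi_{x'})\in[0,1]. \tag{2}$$
This is a convex program in at most $|V|^2$ variables. It does not depend on the model or the sentence length.

For any feasible $\pi$, let $\Pi_X=\pi_{x_1}\otimes\dots\otimes\pi_{x_L}$ and
$$\operatorname{err}(X,y)=\mathbb P_{Z\sim\Pi_X}[f(Z)\ne y].$$

Ordinary smoothing takes one vote over samples from $\Pi_X$. We arrange the samples in a tree. A *draft* is a sentence in which some positions may be blank. On input $X$, the value of a draft $Z$ at level $j$ is computed as follows.

1. If $j=0$, return $f(Z)$.
2. Otherwise create three independent children of $Z$. In each child, every blank position $i$ is selected independently with probability $p_j=\min(1,9/j)$ and, if selected, is filled with an independent sample from $\pi_{x_i}$.
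3. Return the majority of the children's values at level $j-1$, or the first value if all three differ.

Since $p_1=1$, no blanks remain at level $0$. Let $\mathsf{Vote}_k(X)$ be the value of the all-blank draft at level $k\ge1$. Each of its $3^k$ queries has law $\Pi_X$, so the base model can be trained by the usual noise augmentation.

### 3.1 Certified Robustness

Let $h_x=\max_{x'\in S_x}H^2(\pi_x,\pi_{x'})$, and let $h_X$ be the sum of the $R$ largest numbers among $h_{x_1},\dots,h_{x_L}$. Proofs are deferred to the appendix.

**Theorem 1 (Nested Certificate).** *Suppose $h_x\le1/650$ for every word $x$. Let $k\ge1$ and $\eta_k=50^{-k}/2$. If $h_X\le k/650$ and $\operatorname{err}(X,y)\le\eta_k$, then*
$$\mathbb P[\mathsf{Vote}_k(X')=y]\ge 27/32\qquad\text{for all }X'\in S_X.$$

The distributions $\Pi_X$ and $\Pi_{X'}$ may be almost disjoint, so most leaves of the tree at $X'$ may carry the wrong label. However, each level exposes only a small part of the attack, and the vote at that level repairs the damage before it accumulates.

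The hypothesis on $\operatorname{err}(X,y)$ can be checked by sampling at $X$ alone. This gives a defense.

**Proposition 1.** *Suppose $\max_x h_x\le \bar h\le1/650$, and let $k=\max(1,\lceil650R\bar h\rceil)$. There is a structure-free defense with $O(50^k)$ queries that certifies $y$ with probability at least $0.9$ whenever $\operatorname{err}(X,y)\le\eta_k/4$. In particular, $e^{O(1+R\lambda)}$ queries suffice if $\lambda\le1/650$.*

### 3.2 Tightness

Both the number of queries and the error threshold are optimal up to the constant in the exponent.

**Theorem 2 (Structure-free Tightness).** *The following hold for every table and all $R\le L$.*

*(a) In every structure-free defense, $\mathsf{Certify}$ makes at least $\frac13e^{R\lambda/8}$ queries.*

*(b) Let $(\widetilde\Pi_X)$ be any distributions supported on the sets $T_X$, possibly correlated across words. There are a model $f$ and sentences $X$ and $X'\in S_X$ such that*
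$$\widetilde\Pi_X(f\ne0)+\widetilde\Pi_{X'}(f\ne1)\le2e^{-R\lambda/8}.$$

A white-box lower bound needs an assumption, because if $\mathsf P=\mathsf{NP}$ one can decide efficiently whether a circuit is constant on $S_X$. We use the following two.

- **Indistinguishability obfuscation (iO).** There is a randomized polynomial-time algorithm $\mathcal O$ that, with probability at least $0.99$, maps a circuit to one computing the same function. For all large $\kappa$ and any two $\kappa$-gate circuits computing the same function, no circuit of size $\kappa^{\log\kappa}$ distinguishes their images under $\mathcal O$ with advantage above $0.01$.
- **Non-uniform Exponential Time Hypothesis (ETH).** For some $\gamma>0$ and all large $\nu$, deciding 3-SAT on $\nu$ variables requires circuits of size at least $2^{\gamma\nu}$.

The notion of iO is due to Barak et al. (2001). Jain, Lin and Sahai (2021) construct it, with subexponential security, from subexponential forms of well-studied assumptions. The second assumption is the circuit version of the hypothesis of Impagliazzo and Paturi (2001).

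**Theorem 3 (White-box Tightness).** *Assume iO and ETH. There are constants $c,C,K>0$ such that, for every table and all $R\le L$ with $R\lambda\ge K\log n$, every white-box defense for size*
$$s=\exp\big(C\sqrt{R\lambda\log n}\big)$$
*has cost at least $e^{cR\lambda}$.*

When $R\lambda/\log n\to\infty$, these models have size $e^{o(R\lambda)}$. Thus the running time $e^{O(R\lambda)}\operatorname{poly}(n,s)$ of nested smoothing cannot be improved to $e^{o(R\lambda)}\operatorname{poly}(n,s)$ by inspecting the model.

Both theorems start from the dual of (2). It yields a random pair of adjacent sentences $X,X'$ and a model that appears to equal $0$ on $T_X$ to anyone who knows only $X$, and $1$ on $T_{X'}$ to anyone who knows only $X'$. For Theorem 3 we implement this model in two ways. One circuit knows $X$ and recovers $X'$ by list decoding, and the other does the reverse. Obfuscation hides which implementation was used.

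### 3.3 Polynomial-Time Algorithms

**Corollary 1 (Dichotomy).** *Consider any sequence of tables, lengths and budgets with $R/\log n\to\infty$. This includes the case $R=L\to\infty$ with $|V|\le\operatorname{poly}(L)$. The following are equivalent:*

1. *$R\lambda=O(\log n)$.*
2. *There is a structure-free defense running in time $\operatorname{poly}(n)$.*
3. *There is a structure-free defense making $\operatorname{poly}(n)$ queries.*

*Assuming iO and ETH, they are also equivalent to:*

4. *There are white-box defenses of cost $\operatorname{poly}(n,s)$ for all sizes $s$.*

The corollary places no restriction on $\lambda$. Whenever its conditions hold, the same algorithm works: solve (2), test the error under $\Pi_X$, and predict by nested voting.

## 4 Examples

### 4.1 Trade-Off between Tolerance and Cost

Synonymy is not transitive, and the simplest table with this feature is a chain.

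**Proposition 2.** *Let $V=\{0,\dots,M\}$, where $M\ge2r+1$ and $r\ge1$. Let $S_x$ and $T_x$ be the words within distance $1$ and $r$ of $x$, respectively. Then*
$$\frac1{(2r+1)^2}\le\lambda\le\frac3{2(r+1)^2}.$$
*For $R=L$, SAFER's certificate is complete only if $2r+1>L/\log2$, whichever perturbation sets $P_x\subseteq T_x$ it uses.*

| Defense | Tolerance $r$ for polynomial cost |
|---|---|
| SAFER | $\Omega(L)$ is necessary |
| Nested smoothing | $O(\sqrt{L/\log L})$ suffices |
| Any structure-free defense | $\Omega(\sqrt{L/\log L})$ is necessary |
| Any white-box defense, under iO and ETH | $\Omega(\sqrt{L/\log L})$ is necessary |

*Table 1: Chains with $R=L$ and $M\le\operatorname{poly}(L)$.*

If words are read as pixel intensities, this is the $\ell_\infty$ threat model. A square-root loss is familiar there from Gaussian smoothing. The last row extends it to every efficient defense for general models.

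### 4.2 Nesting versus a Single Vote

Call a defense *single-vote* if there are distributions $\widetilde\Pi_X$ on $V^L$, independent of $f$, such that $\mathsf{Predict}(f,X)$ returns a most likely label of $f$ under $\widetilde\Pi_X$. The noise may be correlated, may depend arbitrarily on $X$, and need not stay in $T_X$. The certifier is unrestricted, so it may probe the model with other distributions, as in Ettedgui et al. (2022).

**Theorem 4 (Separation).** *For every $m\ge651$ there is a table with $3m$ words on which, for $R=L=16m$, nested smoothing uses $O(1)$ queries and every structure-free single-vote defense uses at least $\frac12e^{L/8}$.*

## 5 Conclusion

We characterized when arbitrary models can be efficiently certified against word substitutions. The answer depends on the synonym table only through the convex program (2). Under iO and ETH, it does not depend on whether the defense can see the model. Attaining the optimum requires changing the voting rule as well as the noise.

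These are asymptotic results. The constants in Theorem 1 are not optimized and are too large for deployment. The lower bounds concern defenses that must handle every model and sentence, so they do not exclude training special networks that are easy to verify. It remains open whether obfuscation can be removed from Theorem 3, and whether a similar dichotomy holds for insertions and deletions.

## A Appendix

### A.1 The Monte Carlo Test

We deduce Proposition 1 from Theorem 1. By the choice of $k$, every sentence satisfies $h_X\le k/650$. Write $\eta=\eta_k$ and $M=\lceil32/\eta\rceil$.

$\mathsf{Certify}$ draws one sample from $\Pi_X$ and takes its label $y$ as a candidate. It then draws $M$ fresh samples. It returns $y$ if at most $\eta M/2$ of them have another label, and abstains otherwise. $\mathsf{Predict}$ returns the majority of three independent runs of $\mathsf{Vote}_k$. Both procedures make $O(50^k)$ queries.

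If $\operatorname{err}(X,y)>\eta$, the Chernoff bound shows that $y$ is certified with probability at most $e^{-\eta M/8}<0.02$. If $\operatorname{err}(X,y)\le\eta$, Theorem 1 shows that $\mathsf{Predict}$ fails to return $y$ at any given $X'\in S_X$ with probability at most $3(5/32)^2<0.08$. This proves soundness.

If $\operatorname{err}(X,y)\le\eta/4$, certification fails with probability at most $\eta/4+e^{-\eta M/12}<0.08$. Completeness follows because $\Pi_X$ is supported on $T_X$. ∎

### A.2 Proofs of the Main Theorems

#### A.2.1 Proof of Theorem 1

Put $\theta=1/650$ and fix $X'\in S_X$. Let $d_i=H^2(\pi_{x_i},\pi_{x_i'})\le\theta$, and write $d(U)=\sum_{i\in U}d_i$. At most $R$ positions change, so $d(\{1,\dots,L\})\le h_X\le k\theta$.

For a draft $Z$ with blank set $U$, let $e(Z)$ be the probability that $f\ne y$ when each $i\in U$ is filled independently from the *clean* distribution $\pi_{x_i}$. Call $Z$ *good at level $j$* if
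$$e(Z)\le 50^{-j}/2\qquad\text{and}\qquad d(U)\le j\theta.$$
The all-blank draft is good at level $k$. We show by induction that, on input $X'$, a good draft has value different from $y$ with probability at most $5/32$.

At level $0$ there are no blanks, so $e(Z)\in\{0,1\}$. A good draft therefore has $f(Z)=y$.

Now let $Z$ be good at level $j\ge1$. Let $\rho$ and $\rho'$ be the laws of one child on inputs $X$ and $X'$. Let $B\subseteq U$ be the set of selected positions, and let $\mathcal B$ be the event that the child is not good at level $j-1$.

*The clean input.* Under $\rho$, the mean of $e(\text{child})$ is $e(Z)$. By Markov's inequality, the first condition fails with probability at most $1/50$.

The second condition can fail only if $p_j<1$ and $d(U)>(j-1)\theta$. In that case $j\ge10$, and $W=d(B)/\theta$ is a sum of independent $[0,1]$-valued variables with
$$\mathbb EW\ge9(j-1)/j\ge8.1.$$
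Failure implies $W<1$. Since $e^{-2a}\le1-(1-e^{-2})a$ for $a\in[0,1]$,
$$\mathbb P[W<1]\le e^2\,\mathbb Ee^{-2W}\le\exp\big(2-8.1(1-e^{-2})\big)\le e^{-5}.$$
Hence $\rho(\mathcal B)\le1/50+e^{-5}<1/36$.

*The attacked input.* The set $B$ has the same law under $\rho$ and $\rho'$. Therefore
$$H^2(\rho,\rho')=1-\mathbb E\prod_{i\in B}(1-d_i)\le\mathbb E\,d(B)=p_j\,d(U)\le9\theta.$$
The triangle inequality for the vectors $\sqrt\rho$ and $\sqrt{\rho'}$, restricted to $\mathcal B$, gives
$$\sqrt{\rho'(\mathcal B)}\le\sqrt{\rho(\mathcal B)}+\sqrt{18\theta}\le\tfrac16+\tfrac16.$$
Thus $\rho'(\mathcal B)\le1/9$.

*The vote.* By induction, each child has a wrong value with probability at most $\frac19+\frac89\cdot\frac5{32}=\frac14$. The three values are independent, and the parent is wrong only if at least two are wrong. This has probability at most $3/4^2-2/4^3=5/32$. ∎

#### A.2.2 Proof of Theorem 2

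The following lemma underlies both lower bounds. We prove it after the theorem.

**Lemma 1.** *Suppose $\lambda>0$. There are a distribution $w$ on pairs $(x,x')$ with $x'\in S_x$, and integer scores $\sigma(x,x',z)$ of magnitude $O(\lambda^{-2})$, with the following property. For strings $A,A',Z\in V^b$, define the conditions*
$$E_+(A,A',Z):\quad Z\in T_{A'}\ \text{ and }\ \textstyle\sum_i\sigma(a_i,a_i',z_i)\ge0,$$
$$E_-(A,A',Z):\quad Z\in T_{A'}\ \text{ and }\ \textstyle\sum_i\sigma(a_i,a_i',z_i)<0.$$
*If $(A,A')\sim w^{\otimes b}$, then for every $Z$ and every possible value of the conditioning string,*
$$\mathbb P[E_+\mid A]\le e^{-b\lambda/8},\qquad\mathbb P[E_-\mid A']\le e^{-b\lambda/8}.$$

The theorem is trivial if $\lambda=0$, since a defense must make at least one query. Otherwise put $\varepsilon=e^{-R\lambda/8}$. Draw the first $R$ positions of $(X,X')$ from $w^{\otimes R}$, and fill the other positions of both sentences with a fixed word. Then $X'\in S_X$.

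Define three binary models, all of which read only the first $R$ positions:

- $f(Z)=1$ exactly when $E_+$ holds for $X,X',Z$ on these positions.
- $f^0$ is identically $0$.
- $f^1(Z)=1$ exactly when $z_i\in T_{x_i'}$ for all $i\le R$.

The model $f$ differs from $f^0$ exactly on $E_+$, and from $f^1$ exactly on $E_-$. The model $f^1$ depends only on $X'$ and equals $1$ on $T_{X'}$.

Suppose $\mathsf{Certify}$ makes at most $Q$ queries. Condition on its coins and on $X$. Its run on $(f^0,X)$ then queries a fixed list of sentences. Its run on $(f,X)$ is identical unless one of them satisfies $E_+$, which has probability at most $Q\varepsilon$. Completeness for $f^0$ gives
$$\mathbb P[\mathsf{Certify}(f,X)=0]\ge0.9-Q\varepsilon.$$
Conditioning on $X'$ and comparing with $f^1$ gives, in the same way,
$$\mathbb P[\mathsf{Certify}(f,X')=1]\ge0.9-Q\varepsilon.$$
Averaging (1) over $(X,X')$ yields $Q\varepsilon\ge0.35$, which proves (a).

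For (b), Lemma 1 shows that $\widetilde\Pi_X(f\ne0)$ and $\widetilde\Pi_{X'}(f\ne1)$ each have mean at most $\varepsilon$. Some pair therefore has sum at most $2\varepsilon$. ∎

To prove Lemma 1 we dualize (2). Let $V_z=\{x:z\in T_x\}$.

**Lemma 2.** *There is a symmetric distribution $w_0$ on synonym pairs, with marginal $\mu$, such that for every $z$ and every $u:V\to[0,\infty)$ vanishing outside $V_z$,*
$$\sum_{x,x'}w_0(x,x')u(x)u(x')\le(1-\lambda)\sum_x\mu(x)u(x)^2.$$

**Proof of Lemma 2.** Program (2) splits over the connected components of the synonym graph. Choose a component $G$ on which its value is $\lambda$.

Let $\mathcal G$ be the compact convex set of arrays $g_x(z)\ge0$, indexed by $x\in G$ and $z\in V$, that vanish for $z\notin T_x$ and have total sum $1$. Write $|g_x|=\sum_zg_x(z)$. Fix $\beta>1-\lambda$. For each ordered synonym pair in $G$, put
$$\phi_{x,x'}(g)=\sum_z\sqrt{g_x(z)g_{x'}(z)}-\frac\beta2\big(|g_x|+|g_{x'}|\big).$$
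These functions are continuous and concave.

No $g\in\mathcal G$ makes all of them nonnegative. Suppose one did. Since $\beta>0$, a word with $|g_x|>0$ cannot have a synonym with $|g_{x'}|=0$. By connectivity, all $|g_x|$ are positive. The distributions $\pi_x=g_x/|g_x|$ then satisfy
$$1-H^2(\pi_x,\pi_{x'})\ge\beta\,\frac{|g_x|+|g_{x'}|}{2\sqrt{|g_x||g_{x'}|}}\ge\beta>1-\lambda$$
for all synonym pairs in $G$. This contradicts the choice of $G$.

By the minimax theorem, some distribution $w_0$ on these pairs satisfies
$$\sum_{x,x'} w_0(x,x')\phi_{x,x'}(g)\le0\qquad\text{for all }g\in\mathcal G.$$
Let $\beta$ decrease to $1-\lambda$ and pass to a limit point of the distributions. We may symmetrize the limit because $\phi_{x,x'}=\phi_{x',x}$. Finally, take $g_x(z)$ proportional to $u(x)^2$ for the given $z$, and zero for all other words. This gives the inequality. If $u$ vanishes on $G$, both sides are zero. ∎

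**Proof of Lemma 1.** Restrict $x$ and $x'$ to the support of $\mu$. Define
$$w(x,x')=\tfrac12w_0(x,x')+\tfrac12\mu(x)\mathbb I\{x=x'\},\qquad\Gamma(x,x')=w(x,x')/\mu(x).$$
Since $w$ is symmetric, $\Gamma$ gives the conditional law of either word given the other. It is self-adjoint on $L^2(\mu)$. It is also the average of the identity and a Markov operator, so its spectrum lies in $[0,1]$.

Put $\tau=e^{-\lambda/4}$. For nonnegative $u$ supported on $V_z$, Lemma 2 gives
$$\langle u,\Gamma^2u\rangle_\mu\le\langle u,\Gamma u\rangle_\mu\le(1-\lambda/2)\|u\|_\mu^2\le\tau^2\|u\|_\mu^2. \tag{3}$$

The principal submatrix of $\Gamma^2$ on $V_z$ is nonnegative and self-adjoint, so it is a direct sum of irreducible blocks. By the Perron–Frobenius theorem, each block has a strictly positive eigenvector. By (3), its eigenvalue is at most $\tau^2$. Adding these eigenvectors gives a function $u_z$ that is positive on $V_z$, zero elsewhere, and satisfies $\Gamma^2u_z\le\tau^2u_z$ on $V_z$.

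For $w(x,x')>0$ and $x'\in V_z$, define the finite number
$$\sigma_0(x,x',z)=\log\frac{\tau\,u_z(x')}{(\Gamma u_z)(x)}.$$
Summing over pairs of positive weight, we have, for every $x$ and every $x'\in V_z$ respectively,
$$\sum_{x'\in V_z}\Gamma(x,x')e^{\sigma_0(x,x',z)}\le\tau,\qquad
\sum_x\Gamma(x',x)e^{-\sigma_0(x,x',z)}=\frac{(\Gamma^2u_z)(x')}{\tau\,u_z(x')}\le\tau. \tag{4}$$
The first sum equals $\tau$ unless it is empty.

To obtain small integers, let $\sigma_1$ be $\sigma_0$ clipped to $[-\log(32/\lambda),\log(32/\lambda)]$, and put $\sigma=\lfloor16\sigma_1/\lambda\rfloor$. Set $\sigma=0$ where $\sigma_0$ is undefined. Then $|\sigma|=O(\lambda^{-2})$, and
$$e^{\pm\lambda\sigma/16}\le e^{\lambda/16}\big(e^{\pm\sigma_0}+\lambda/32\big).$$
Since $\tau\ge1/2$, replacing $\sigma_0$ by $\lambda\sigma/16$ leaves both sums in (4) at most
$$e^{\lambda/16}(\tau+\lambda/32)\le e^{\lambda/16}\,\tau\,(1+\lambda/16)\le e^{-\lambda/8}.$$

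Write $\Sigma=\sum_i\sigma(a_i,a_i',z_i)$. Independence across positions gives
$$\mathbb E\big[\mathbb I\{Z\in T_{A'}\}e^{\lambda\Sigma/16}\mid A\big]\le e^{-b\lambda/8},\qquad
\mathbb E\big[\mathbb I\{Z\in T_{A'}\}e^{-\lambda\Sigma/16}\mid A'\big]\le e^{-b\lambda/8}.$$
The two random variables are at least $1$ on $E_+$ and $E_-$, respectively. Markov's inequality completes the proof. ∎

#### A.2.3 Proof of Theorem 3

We turn a cheap certifier into a small circuit for 3-SAT. The constant $K$ is chosen last, and no implicit constant depends on it.

**Parameters.** Put $\Lambda=R\lambda$ and $D=\sqrt{\Lambda\log n}$. Since $K\log n\le\Lambda\le n$, both $\Lambda$ and $n$ are large when $K$ is. Moreover,
$$\sqrt K\log n\le D\le\Lambda/\sqrt K,\qquad\lambda\ge1/n.$$
Set
$$t=\lceil\Lambda/D\rceil,\quad m=2t-1,\quad b=\lfloor R/(2t)\rfloor,\quad N=2^{\lfloor\Lambda/(16t)\rfloor},\quad\nu=t\log_2N,$$
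and let $\varepsilon=e^{-b\lambda/8}$. Then $t\log n\le2D$ and $D/2\le\Lambda/t\le D$. Also $b\lambda\ge\Lambda/(2t)-1$, so $N\varepsilon\le e^{1/8}(2/e)^{\Lambda/(16t)}$. For large $K$ we obtain
$$b\ge1,\quad mb\le R,\quad m\le n\le N\le e^D,\quad N\varepsilon\le\tfrac12,\quad\Lambda/32\le\nu\le n. \tag{5}$$

Identify $\{0,1\}^\nu$ with the polynomials of degree less than $t$ over the field $\mathbb F_N$. Fix distinct points $\alpha_1,\dots,\alpha_m\in\mathbb F_N$.

**The hard model.** Divide the first $mb$ positions into $m$ blocks of length $b$, and write $Z_j$ for block $j$ of $Z$. Draw the block pairs $(X_j,X_j')$ independently from $w^{\otimes b}$, and fill the remaining positions with a fixed word. Call the resulting law $\mathcal D$. It always gives $X'\in S_X$.

Let $f^1_{X'}$ be the indicator that $Z_j\in T_{X_j'}$ for all $j\le m$. Define
$$f_{X,X'}(Z)=f^1_{X'}(Z)\cdot\mathbb I\{E_+(X_j,X_j',Z_j)\text{ holds for at least }t\text{ blocks}\}.$$
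If $f^1_{X'}(Z)=1$, every block satisfies exactly one of $E_+$ and $E_-$. As $m=2t-1$, it follows that
$$\begin{aligned}
f_{X,X'}(Z)\ne0\ &\Longrightarrow\ \text{at least $t$ blocks satisfy }E_+,\\
f_{X,X'}(Z)\ne f^1_{X'}(Z)\ &\Longrightarrow\ \text{at least $t$ blocks satisfy }E_-.
\end{aligned} \tag{6}$$

**Two implementations.** Let $\psi$ be a circuit with $\nu$ inputs, at most $\nu^4$ gates, and at most one satisfying assignment. We define two experiments.

*Experiment 0.* Draw $X$ from its marginal under $\mathcal D$. For every $j\le m$ and $i\in\mathbb F_N$, independently draw a block $A_{j,i}$ from the law of $X_j'$ given $X_j$. For a polynomial $a$, let $Y(a)$ be the sentence with blocks $A_{j,a(\alpha_j)}$ and the fixed word elsewhere. Put
$$\operatorname{pair}(a)=(X,Y(a)),\qquad\operatorname{List}_j(Z)=\{i:E_+(X_j,A_{j,i},Z_j)\}.$$
The *default model* is the constant $0$.

*Experiment 1.* Draw $X'$ from its marginal, and draw each $A_{j,i}$ independently from the law of $X_j$ given $X_j'$. With $Y(a)$ defined as before, put
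$$\operatorname{pair}(a)=(Y(a),X'),\qquad\operatorname{List}_j(Z)=\{i:E_-(A_{j,i},X_j',Z_j)\}.$$
The default model is $f^1_{X'}$.

In either experiment, build a circuit $F$ that does the following on input $Z$.

1. Compute the $m$ lists and keep at most the first $n^2$ entries of each.
2. For every set of $t$ blocks, and every choice of a retained entry $i_j$ for each of them, interpolate the polynomial $a$ of degree less than $t$ with $a(\alpha_j)=i_j$.
3. If one of these polynomials satisfies $\psi$, output $f_{\operatorname{pair}(a)}(Z)$ for that polynomial. Otherwise output the value of the default model.

Words are encoded in binary, and all our circuits read unused codes as the same fixed word. The score table has at most $n^3$ entries of $O(\log n)$ bits. Thus $F$ has size
$$2^mn^{2t}\operatorname{poly}(n,N)=e^{O(D)}.$$

Fix also a circuit of size $\operatorname{poly}(n)$ for each $f_{X,X'}$, depending only on the pair and the table. Pad all these circuits to exactly $\kappa=\lceil e^{C_0D}\rceil$ gates, for an absolute constant $C_0\ge1$. Choose $C$ so that their obfuscations have at most $s=e^{CD}$ gates.

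**Lemma 3.** *The following hold in either experiment. If $\psi$ is unsatisfiable, $F$ computes the default model. If $\psi$ has the unique solution $a^*$, then $\operatorname{pair}(a^*)$ has law $\mathcal D$, and with probability at least $0.99$ the circuit $F$ equals $f_{\operatorname{pair}(a^*)}$ on every input.*

**Proof of Lemma 3.** The first claim is immediate. The indices $a^*(\alpha_j)$ do not depend on the sampled blocks, so $\operatorname{pair}(a^*)\sim\mathcal D$.

Condition on the sentence drawn first, and fix $j$ and $Z_j$. By Lemma 1, each index enters $\operatorname{List}_j(Z)$ independently with probability at most $\varepsilon$. By (5), the list has at least $n^2$ entries with probability at most $(N\varepsilon)^{n^2}\le2^{-n^2}$. There are at most $n^{n+1}$ choices of $(j,Z_j)$. Hence, with probability at least $0.99$, no list is truncated on any input.

Assume this event. If $F$ finds $a^*$ on input $Z$, its output is correct. If it does not, fewer than $t$ blocks satisfy $a^*(\alpha_j)\in\operatorname{List}_j(Z)$. By (6), $f_{\operatorname{pair}(a^*)}(Z)$ then equals the default value, so the output is again correct. ∎

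**The certifier detects satisfiability.** Let $c=\min(\gamma,1)/100$, and suppose that a white-box defense for size $s$ has cost less than $e^{c\Lambda}$. In Experiments 0 and 1, respectively, define
$$P_0=\mathbb P[\mathsf{Certify}(\mathcal O(F),X)=0],\qquad P_1=\mathbb P[\mathsf{Certify}(\mathcal O(F),X')=1].$$

If $\psi$ is unsatisfiable, $F$ equals $0$ on $T_X$ in Experiment 0 and equals $1$ on $T_{X'}$ in Experiment 1. Completeness and the correctness of $\mathcal O$ give
$$P_0+P_1\ge1.78. \tag{7}$$

Now suppose $\psi$ has the unique solution $a^*$. Since $(\log\kappa)^2\ge\Lambda\log n$, the certifier with any fixed sentence is small enough for the security of $\mathcal O$ to apply.

Condition on the sampled sentence and blocks. Whenever $F$ computes $f_{\operatorname{pair}(a^*)}$, we may replace it by the fixed circuit for that function, changing the acceptance probability by at most $0.01$. The remaining samples have probability at most $0.01$. Lemma 3 therefore gives
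$$P_0\le\mathbb P[\mathsf{Certify}(\mathcal O(f_{X,X'}),X)=0]+0.02,$$
$$P_1\le\mathbb P[\mathsf{Certify}(\mathcal O(f_{X,X'}),X')=1]+0.02,$$
where $(X,X')\sim\mathcal D$ in both lines. The pair and the obfuscated circuit now have the same joint law in the two lines. Applying (1) to each realization gives
$$P_0+P_1\le1.14. \tag{8}$$

**A circuit for 3-SAT.** By (7), (8) and Hoeffding's inequality, $\operatorname{poly}(\nu)$ repetitions of the experiments distinguish the two cases with error smaller than the reciprocal of the number of possible circuits $\psi$.

None of the sampled sentences, blocks or coins depends on $\psi$. As in Adleman (1978), a union bound lets us fix them so that the answer is correct for every $\psi$ with at most one solution. In particular, we never need to sample from $w$ efficiently.

With the samples fixed, $F$ can be taken to be a fixed circuit that evaluates $\psi$ through a universal circuit, with the description of $\psi$ inserted as constants. Building $F$, obfuscating it and running $\mathsf{Certify}$, over all repetitions, takes a circuit of size $e^{c\Lambda+O(D)}$.

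The isolation lemma of Valiant and Vazirani (1986) states that a suitably distributed system of $O(\nu)$ affine equations over $\mathbb F_2$ retains exactly one point of any nonempty subset of $\{0,1\}^\nu$ with probability $\Omega(1/\nu)$. Conjoining such a system with a 3-CNF formula gives a circuit $\psi$ with the same $\nu$ inputs and at most $\nu^4$ gates. An unsatisfiable formula remains unsatisfiable. Take the OR of our test over $\operatorname{poly}(\nu)$ independent systems, and fix the systems by another union bound.

The resulting circuit decides 3-SAT on $\nu$ variables. Since $D\le\Lambda/\sqrt K$, for large $K$ its size is at most
$$e^{c\Lambda+O(D)}\le e^{2c\Lambda}<2^{\gamma\Lambda/32}\le2^{\gamma\nu}.$$
This contradicts ETH. ∎

#### A.2.4 Proof of Corollary 1

Assume condition 1. Since $R/\log n\to\infty$, we have $\lambda+1/R\le1/650$ for all but finitely many instances. Handle the exceptions by enumeration.

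For the others, convex programming finds, in deterministic polynomial time, a rational feasible $\pi$ and a bound $\bar h$ with $\max_xh_x\le\bar h\le\lambda+1/R$. Proposition 1 then has $k=O(\log n)$ and gives a polynomial-time defense. Its rational probabilities can be simulated by fair coins with exponentially small error, which the slack in Appendix A.1 absorbs. This proves condition 2.

Condition 2 implies conditions 3 and 4 directly. Condition 3 implies condition 1 by Theorem 2.

Finally, suppose the white-box cost is at most $(ns)^a$ for a constant $a$. On every instance with $R\lambda\ge K\log n$, Theorem 3 gives
$$cR\lambda\le a\log n+aC\sqrt{R\lambda\log n}.$$
Hence $R\lambda=O(\log n)$. ∎

### A.3 Proofs for the Examples

#### A.3.1 Proof of Proposition 2

The sets $T_0$ and $T_{2r+1}$ are disjoint, so $H(\pi_0,\pi_{2r+1})=1$. Since $H$ is a metric, some consecutive pair has distance at least $1/(2r+1)$. This proves the lower bound.

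For the upper bound, let $u(j)=\max(r+1-|j|,0)$ for $j\in\mathbb Z$. Add to $x$ a random offset $j$ with probability proportional to $u(j)^2$. We have
$$\sum_j\big(u(j+1)-u(j)\big)^2=2(r+1),\qquad\sum_ju(j)^2\ge\tfrac23(r+1)^3.$$
Consecutive words therefore have $H^2\le3/(2(r+1)^2)$. Clipping the result to $V$ keeps it in $T_x$ and cannot increase the Hellinger distance.

SAFER requires equal sizes $|P_x|$ for synonyms. For $R=L$, it uses
$$q_x=\min_{x'\in S_x}\frac{|P_x\cap P_{x'}|}{|P_x|},\qquad q_X=1-\prod_iq_{x_i},$$
and can certify only if $q_X<1/2$. Since $P_0$ and $P_{2r+1}$ are disjoint, two consecutive sets differ. Thus some word has $q_x\le1-1/(2r+1)$. The sentence that repeats this word has $q_X\ge1-e^{-L/(2r+1)}$, which gives the claim. ∎

#### A.3.2 Proof of Theorem 4

The words are $a_i,b_i,u_i$ for $1\le i\le m$. Every $a$-word is a synonym of every $b$-word, and no other distinct words are synonyms. Set $T_{u_i}=\{u_i\}$ and
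$$T_x=S_x\cup\{u_l:l\ne i\}\qquad\text{for }x\in\{a_i,b_i\}.$$

For $x\in\{a_i,b_i\}$, let $\pi_x$ be uniform on $\{u_l:l\ne i\}$. Then $h_x\le1/(m-1)\le1/650$ and $R/(m-1)\le17$. Proposition 1 gives a defense with $O(1)$ queries.

For the lower bound, draw the words of $X$ independently and uniformly from the $a$- and $b$-words. Form $X'$ by keeping each word with probability $1/2$, and otherwise replacing it by a uniform word of the other type. The law of $(X,X')$ is symmetric. Define the binary model $f$ by
$$f(Z)=1\iff Z\notin T_X\ \text{ or }\ Z\text{ agrees with }X'\text{ in at least }3L/4\text{ positions}.$$

*The view from $X$.* Given $X$, a fixed $Z$ agrees with $X'$ at each position independently with probability at most $1/2$. By Hoeffding's inequality, $f(Z)$ differs from $\mathbb I\{Z\notin T_X\}$ with probability at most $e^{-L/8}$. The latter model depends only on $X$ and is $0$ on $T_X$. As in the proof of Theorem 2, a certifier with $Q$ queries satisfies
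$$\mathbb P[\mathsf{Certify}(f,X)=0]\ge0.9-Qe^{-L/8}. \tag{9}$$

*The view from $X'$.* Given a word $x'$ of $X'$ and any $z\ne x'$, the corresponding word $x$ of $X$ satisfies
$$\mathbb P[z\in T_x\mid x']\le1-\frac1{2m}.$$
Indeed, suppose $x'=a_i$, the other case being symmetric. The probability is $1/2$ if $z$ is another $a$-word, and $1/2+1/(2m)$ if $z$ is a $b$-word. If $z=u_l$, it is excluded whenever $x=b_l$, which has probability $1/(2m)$.

The event $f(Z)=0$ requires that $Z\in T_X$ and that $Z$ differ from $X'$ in more than $L/4$ positions. Thus, for every $Z$,
$$\mathbb P[f(Z)=0\mid X']\le e^{-L/(8m)}=e^{-2}.$$
By Markov's inequality, $\widetilde\Pi_{X'}(f=0)\ge1/2$ with probability at most $2e^{-2}$. Outside this event, the single-vote prediction at $X'$ is $1$. Soundness then gives
$$\mathbb P[\mathsf{Certify}(f,X)=0]\le2e^{-2}+0.1<0.4.$$
Together with (9), this proves $Q\ge\frac12e^{L/8}$. ∎
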